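\documentclass{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\newcommand{\LinPSRL}{\textsc{LinPSRL}\xspace}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\BR}{\mathbf{BayesReg}_T}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Tight Bayesian Regret of Posterior Sampling\\ with a Linear Optimal Q-Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze \LinPSRL, the posterior sampling algorithm for episodic Markov decision processes whose optimal Q-function is linear in $d$ known features. Azizzadenesheli and Anandkumar bounded its Bayesian regret over $T$ episodes of length $H$ by $\widetilde{\mathcal O}(d\rho^{H-1}\sqrt{HT})$, assuming that the played features cover the optimal ones with a constant $\rho$. We remove both the coverage assumption and the exponential dependence on $H$, without changing the algorithm. For every prior and $d\ge4$, the regret is $\widetilde{\mathcal O}(d^2HT^{d/(d+2)})$. The larger power of $T$ is necessary: we construct priors on which the regret is $\Omega(\min\{T,HT^{d/(d+2)}\})$ for every $H\ge2$. When the coverage assumption is kept, we prove the bound $\mathcal O(\rho dH\log T)^{d+2}\sqrt T$, which retains the square-root rate and is polynomial in the horizon for each fixed dimension.
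\end{abstract}

\section{Introduction}

Posterior sampling is among the simplest ways to explore in reinforcement learning (RL). The agent draws one hypothesis from its posterior and acts on it for an episode \cite{strens,orv}. In a large Markov decision process (MDP), it is natural to assume structure only in the optimal Q-function and to leave rewards and transitions otherwise arbitrary.

Azizzadenesheli and Anandkumar \cite{aa} studied this approach, under the name \LinPSRL, for optimal Q-functions that are linear in known features. Their Bayesian regret bound has two limitations. It assumes that the features the agent plays cover the features of the optimal actions, which is itself a form of successful exploration. It also multiplies the estimation error by the coverage constant at every step, so it is exponential in the horizon. They left tight upper and lower bounds in $T$, $d$ and $H$ as an open problem. We determine the worst-case Bayesian regret of \LinPSRL up to a factor $\mathcal O(d^2\log^2T)$; see Table~\ref{tab}.

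\begin{table}[ht]
\centering
\caption{Bayesian regret of \LinPSRL with constant norm bounds, $d\ge4$, $H\ge2$ and $\rho\ge2$.}
\label{tab}
\begin{tabular}{lcl}
\toprule
Result & Coverage assumed & Bound\\
\midrule
\cite[Theorem 1]{aa} & yes & $\mathcal O(d\rho^{H-1}\sqrt{HT}\log T)$\\
Theorem~\ref{thm:upper} & no & $\mathcal O(d^2H\,T^{d/(d+2)}\log^2T)$\\
Theorem~\ref{thm:lower} & no & $\Omega(\min\{T,\;H\,T^{d/(d+2)}\})$\\
Theorem~\ref{thm:cover} & yes & $\mathcal O(\rho dH\log T)^{d+2}\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contribution 1 -- Regret without coverage:}
Linearity and boundedness alone give regret that is sublinear in $T$ and linear in $H$, for every prior. The analysis never propagates estimation errors between steps. It uses the convexity of the value function in the parameter to turn the question into a packing problem on the boundary of a convex body.

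\textbf{Contribution 2 -- A matching lower bound:}
Both the exponent $d/(d+2)$ and the factor $H$ are attained. Thus exact posterior sampling, with a correct prior and a finite-dimensional Q-function, fails to have $\sqrt T$ regret as soon as $d\ge3$ and $H\ge2$.

\textbf{Contribution 3 -- Polynomial horizon dependence under coverage:}
In the setting of \cite{aa}, we keep the rate $\sqrt T$ and move the horizon from the exponent to the base.

\textbf{Comparison:}
The sharpest known guarantees for unmodified posterior sampling under arbitrary priors concern tabular and linear mixture models \cite{goo}. They restrict the transition kernel, whereas our theorems allow it to be nonparametric. Known lower bounds for linear optimal Q-functions are exponential in $\min\{d,H\}$ \cite{was,wwk}. They do not identify the rate in $T$ of posterior sampling.

\section{Linear Q-function}

\subsection{Preliminaries}

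An episodic MDP $M$ of horizon $H$ is drawn from a known prior. It specifies an initial distribution and, for each state and action, a joint law of the reward and the next state. The state encodes the step $h\in[H]$. All spaces are standard Borel and may be infinite. Subscripts denote episodes and superscripts denote steps.

The agent knows a feature map $\phi(x,a)\in\R^d$, where $d\ge2$. For $w\in\R^d$ let $V_w(x)=\max_a\ip{\phi(x,a),w}$. We assume that the maximum is attained by a fixed measurable selection. A \emph{parameter} is a sequence $\theta=(\theta^1,\dots,\theta^H)$ in $\R^d$, and $\pi_\theta$ is its greedy policy. Each MDP comes with a parameter $\omega^*$ satisfying the following.

\begin{assumption}[Linearity and boundedness]\label{as:lin}
For all $h,x^h,a$, the optimal Q-function is $Q^*(x^h,a)=\ip{\phi(x^h,a),\omega^{*h}}$. Moreover $\|\phi(x^h,a)\|\le1$, $\|\omega^{*h}\|\le B$ and $\E[(r^h)^2\mid M,x^h,a]\le B^2$.
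\end{assumption}

A discount factor $\gamma\in(0,1]$ is covered by multiplying $r^h$ and $\omega^{*h}$ by $\gamma^{h-1}$. Throughout, $C$ is a universal constant that may change between occurrences, and
\[
\Lambda=1+\log(3T).
\]

\subsection{Linear posterior sampling}

\textbf{\LinPSRL} \cite{aa}: in each episode $t=1,2,\dots$, the agent
\begin{enumerate}
\item draws $\omega_t$ from the posterior of $\omega^*$, using fresh randomness;
\item follows $\pi_{\omega_t}$ and observes the trajectory $\tau_t=(x_t^h,a_t^h,r_t^h)_{h\le H}$;
\item updates the posterior.
\end{enumerate}
If $V_M^\pi$ is the expected return of $\pi$ in $M$, the Bayesian regret is
\[
\BR=\E\sum_{t=1}^T\big(V_M^{\pi_{\omega^*}}-V_M^{\pi_{\omega_t}}\big).
\]

\textbf{Regret analysis:} Our main result needs no further assumption.

\begin{theorem}[Bayesian Regret]\label{thm:upper}
Under Assumption~\ref{as:lin}, for every prior, every $H,T\ge1$ and every $d\ge4$, \LinPSRL satisfies
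\[
\BR\le C\,B\,d^2H\,T^{d/(d+2)}\Lambda^2 .
\]
For $d\in\{2,3\}$, the same bound holds with $H^3$ in place of $H$.
\end{theorem}
\textit{See Appendix~\ref{app:upper} for the proof.}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $d,H\ge2$ and $T\ge1$, there is a finitely supported prior satisfying Assumption~\ref{as:lin} with $B=\sqrt2$ on which \LinPSRL has
\[
\BR\ge\tfrac1{160}\min\big\{T,\;H\,T^{d/(d+2)}\big\}.
\]
Its MDPs have known deterministic transitions, standard Gaussian reward noise, and expected rewards and returns in $[0,1]$.
\end{theorem}
\textit{See Section~\ref{sec:hard} and Appendix~\ref{app:lower} for the proof.}

When expected returns lie in $[0,1]$, as in \cite{aa}, the regret is at most $T$. For $d\ge4$ the two theorems therefore match up to $\mathcal O(d^2\Lambda^2)$, for all $H\ge2$ and all $T$.

We next turn to the conditions of \cite{aa}. Write $\phi_s^h=\phi(x_s^h,a_s^h)$ and $\phi_s^{*h}=\phi(x_s^h,\pi_{\omega^*}(x_s^h))$.

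\begin{assumption}[Noise, likelihood and coverage]\label{as:cov}
\leavevmode
\begin{enumerate}
\item[(i)] Given $M,x^h,a^h$, the noise $r^h+V^*(x^{h+1})-Q^*(x^h,a^h)$ is $B$-sub-Gaussian.
\item[(ii)] A likelihood exists: the initial distributions and the reward and transition kernels of all MDPs have densities with respect to those of one reference MDP.
\item[(iii)] For a constant $\rho\ge1$, almost surely, for all $h\le H$ and $t\le T$,
\[
\sum_{s\le t}\|\phi_s^{*h}\|^2_{(\overline\chi_t^h)^{-1}}\le\rho^2,
\qquad \overline\chi_t^h=I+\sum_{s\le t}\phi_s^h(\phi_s^h)^\top .
\]
\end{enumerate}
\end{assumption}

The algorithm in \cite{aa} takes a prior and a likelihood as input, and (ii) makes this precise. It holds, for example, for every countably supported prior. Condition (iii) appears in \cite{aa} with no failure probability, and we read it as an almost sure statement. A ridge term $\lambda I$ in place of $I$ changes $\rho$ by at most a factor $\max\{1,\sqrt\lambda\}$.

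\begin{theorem}[Bayesian Regret under Coverage]\label{thm:cover}
Under Assumptions~\ref{as:lin} and~\ref{as:cov}, \LinPSRL satisfies
\[
\BR\le B\,(C\rho\,dH\Lambda)^{d+2}\sqrt T .
\]
\end{theorem}
\textit{See Appendix~\ref{app:cover} for the proof.}

For $\rho\ge2$, this is smaller than the undiscounted bound of \cite{aa} once $H\ge Cd\log(dH\Lambda)$, and the gain is then exponential in $H$. For short horizons their bound can be smaller. Our proof uses both (ii) and the almost sure form of (iii).

\section{A Prior on which Posterior Sampling is Slow}\label{sec:hard}

Let $\epsilon=T^{-2/(d+2)}/25$. Choose unit vectors $u_1,\dots,u_m\in\R^{d-1}$ at pairwise distance at least $5\sqrt\epsilon$, with
\[
m\ge\max\{2,\;T^{(d-2)/(d+2)}\}.
\]
Two antipodal points give the first bound. For the second, take a maximal $5\sqrt\epsilon$-separated subset of the unit ball of $\R^{d-2}$ and lift it to a hemisphere. Put $\ell_{ij}=(1-\ip{u_i,u_j})/2\in[0,1]$. Then $\ell_{ii}=0$, and $\ell_{ij}>4\epsilon$ for $i\ne j$.

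The MDP is a chain of $K=\min\{\lfloor H/2\rfloor,\lfloor1/(2\epsilon)\rfloor\}$ blocks of two steps, with action set $[m]$. Block $k$ has a hidden index $J_k$, and these indices are independent and uniform on $[m]$. Let $q_k=1-(k-1)\epsilon$. Episodes start at $x_1$ and proceed as follows.
\begin{center}
\begin{tabular}{lllll}
\toprule
State & Action & Mean reward & Next state & $Q^*$\\
\midrule
$x_k$ & $i$ & $\epsilon\,\mathbb I\{i=J_k\}$ & $x_{k,i}$ & $q_k-\frac\epsilon2\ell_{iJ_k}$\\[2pt]
$x_{k,i}$ & $i$ (pass) & $0$ & $x_{k+1}$ & $q_{k+1}$\\[2pt]
$x_{k,i}$ & $j\ne i$ (stop) & $q_k-\frac\epsilon2\ell_{iJ_k}-\frac14\ell_{jJ_k}$ & end & the mean reward\\
\bottomrule
\end{tabular}
\end{center}
In block $K$, passing instead pays mean reward $q_{K+1}$ and leads to the end. The end is absorbing, with zero features and zero mean reward.

An agent that samples $J_k=i$ plays $i$ and then passes. If the sample is wrong, stopping with the correct index would be better, and stopping rewards reveal a lot about $u_{J_k}$. But the agent reaches $x_{k,i}$ only while it believes that $J_k=i$, so it never stops. It is left to search $m$ arms for a bonus of size $\epsilon$.

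For $H=2$, all Q-values here exceed $1/2$. This shows that keeping $Q^*$ away from zero, which \cite{aa} suggests as a sufficient condition for coverage, does not ensure $\sqrt T$ regret.

\section{Related Work}

Posterior sampling for RL was proposed by Strens \cite{strens}. Its Bayesian regret was analyzed for tabular MDPs in \cite{orv}, for model classes of bounded eluder dimension in \cite{ov}, and for linear mixture MDPs in \cite{li}. Information-theoretic analyses appear in \cite{lu,mor}. Goo and Hong \cite{goo} recently obtained the minimax leading rates under arbitrary priors for tabular and linear mixture MDPs. These bounds depend on the complexity of the model. Dann et al.\ \cite{dann} analyze a value-based method, but it uses an optimistically modified posterior and assumes Bellman completeness.

When only $Q^*$ is linear, Weisz et al.\ \cite{was} and Wang et al.\ \cite{wwk} proved lower bounds exponential in $\min\{d,H\}$ for all algorithms. Our construction borrows their indexing of actions by separated unit vectors. As in \cite{wwk}, repeating the previous index has a constant value. Theorem~\ref{thm:lower} concerns \LinPSRL only, and it gives linear regret for $2^d$ episodes already at $H=2$. Bakhtiari et al.\ \cite{bls} showed a related high-dimensional failure of Thompson sampling in convex bandits. They also bound information ratios through finite configurations of hypotheses, which is close in spirit to our reduction.

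Several of our tools are standard. Charging regret to information is due to Russo and Van Roy \cite{rv16}, and quantizing the target follows \cite{dv}. The decomposition into average Bellman errors appears in \cite{orv,jiang}, and the transfer of confidence statements to posterior samples in \cite{rv14}. We also use barycentric spanners \cite{ak}, determinant doubling \cite{ak,aps}, and the method of Dudley \cite{dudley} and Bronshtein and Ivanov \cite{bi} of moving boundary points along their normals. The new steps are Lemmas~\ref{lem:pack}, \ref{lem:dec} and~\ref{lem:her}, and the clustering argument in Appendix~\ref{app:cover}.

\section{Conclusion}

With a linear optimal Q-function, the worst-case Bayesian regret of \LinPSRL has exponent exactly $d/(d+2)$ in $T$, for all $d,H\ge2$. For $d\ge4$ it is linear in the horizon. Coverage restores the square-root rate, with polynomial dependence on the horizon for fixed $d$.

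The factor $d^2\Lambda^2$ between Theorems~\ref{thm:upper} and~\ref{thm:lower} remains open, as do the exact power of $H$ for $d\le3$ and the tightness of Theorem~\ref{thm:cover}. Our results assume exact sampling and do not cover Gaussian approximations of the posterior.

\appendix
\section{Bayesian regret, Proof of Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:cover}}

\subsection{Modeling}

For the upper bounds, rescale the rewards so that $B=1$. All parameters then have blocks in the unit ball. We may regard $\omega_t$ as the parameter of a whole MDP $M_t$ drawn from the posterior.

Prepend a step with one state, one action, zero reward and feature $e_1$. Its parameter is $e_1$ times the optimal value of $M$, and it leads to the initial distribution. This preserves both assumptions, the behavior of the algorithm and the regret, and it at most doubles $H$. So we assume that step $1$ has this form, and we write $v(\theta)=\ip{e_1,\theta^1}$. Features and parameters at step $H+1$ are zero.

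For a trajectory $\tau$ with played features $\phi^h$, define the \emph{gap} and the \emph{Bellman residual} of $\theta$:
\[
\Delta^h(\tau,\theta)=V_{\theta^h}(x^h)-\ip{\phi^h,\theta^h}\ge0,\qquad
\delta^h(\tau,\theta)=\ip{\phi^h,\theta^h}-r^h-V_{\theta^{h+1}}(x^{h+1}).
\]
We have $\Delta^1=\Delta^{H+1}=0$ and $\Delta^h(\tau_t,\omega_t)=0$. By telescoping,
\begin{equation}\label{eq:tel}
\ip{\phi^h,\theta^h}-\sum_{l\ge h}r^l=\sum_{l\ge h}\big(\delta^l(\tau,\theta)+\Delta^{l+1}(\tau,\theta)\big).
\end{equation}

Let $\mathcal H_t=(\omega_s,\tau_s)_{s<t}$ and $\E_t=\E[\,\cdot\mid\mathcal H_t]$. By the Bellman equation, $\delta^h(\tau_t,\omega^*)$ has mean zero given $M$ and everything up to the action $a_t^h$. Also $\E_tv(\omega_t)=\E_tv(\omega^*)$. Applying \eqref{eq:tel} with $h=1$ to $\omega^*$ and to $\omega_t$ gives two expressions for the conditional regret of episode $t$:
\begin{equation}\label{eq:two}
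R_t:=\E_t\Big[v(\omega^*)-\sum_hr_t^h\Big]=\sum_h\E_t\Delta^h(\tau_t,\omega^*)=\sum_h\E_t\delta^h(\tau_t,\omega_t).
\end{equation}

Fix a $1/T$-net $\mathcal N$ of the unit ball with $|\mathcal N|\le(3T)^d$. Let $\wh\theta$ be the blockwise rounding of $\theta$ to $\mathcal N$. We use three classical facts.
\begin{itemize}
\item \emph{Spanners} \cite{ak}. A compact set spanning an $r$-dimensional space contains $r$ vectors of which all its members are linear combinations with coefficients in $[-1,1]$.
\item \emph{Helly's theorem.} Compact convex sets in $\R^r$ have a common point if every $r+1$ of them do.
\item \emph{Tur\'an's theorem.} A graph with $n$ vertices and average degree $k$ has an independent set of size at least $n/(k+1)$.
\end{itemize}
Suppose that a symmetric measurable relation, called linking, admits no list of more than $N$ pairwise unlinked points in a set $S$. Then for any probability measure $\mu$,
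\begin{equation}\label{eq:turan}
(\mu\otimes\mu)\{\text{linked pairs in }S\times S\}\ge\mu(S)^2/N .
\end{equation}
Indeed, $n$ independent samples from $\mu(\cdot\mid S)$ span a graph of average degree at least $n/N-1$. Take expectations and let $n\to\infty$.

\subsection{Regret without coverage: Theorem \ref{thm:upper}}\label{app:upper}

Condition on $\mathcal H_t$, and let $\mu$ be the posterior of $\omega^*$. Let $P_{\theta'}$ be the law of the trajectory of $\pi_{\theta'}$ in an MDP drawn from the posterior. This is the law of $\tau_t$ given $\omega_t=\theta'$. Writing $Pf$ for the integral of $f$, define
\[
D^h(\theta',\theta)=P_{\theta'}\delta^h(\cdot,\theta),\qquad
G^h(\theta',\theta)=P_{\theta'}\Delta^{h+1}(\cdot,\theta),\qquad A^h=D^h+G^h .
\]
These functions have two structural properties.
\begin{itemize}
\item[(P1)] $A^h(\theta',\theta)=\ip{a(\theta'),b(\theta)}$, where $a(\theta')=P_{\theta'}(\phi^h,-r^h,-\phi^{h+1})$ and $b(\theta)=(\theta^h,1,\theta^{h+1})$ lie in $\R^{2d+1}$. In particular $|A^h|\le3$.
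\item[(P2)] $G^h(\theta',\theta)$ is the value at $w=\theta^{h+1}$ of $w\mapsto P_{\theta'}[V_w(x^{h+1})-\ip{\phi^{h+1},w}]$. This function on $\R^d$ is nonnegative, convex, positively homogeneous and $2$-Lipschitz. It vanishes at $w=(\theta')^{h+1}$.
\end{itemize}
By \eqref{eq:two} and (P2), $R_t=\sum_h\int A^h(\theta,\theta)\,d\mu$. Regret thus depends on the diagonal $\theta'=\theta$, whereas information controls independent pairs. Let $g^h=\iint G^h\,d\mu\,d\mu$.

\begin{lemma}[Information]\label{lem:info}
There are $\mathcal H_t$-measurable numbers $\eta_t^h\ge1/T$ such that
\[
\iint(D^h)^2\,d\mu\,d\mu\le(\eta_t^h)^2,\qquad
g^h\le\E_t\Delta^{h+1}(\tau_t,\omega^*)+\eta_t^h,\qquad
\sum_{t\le T}\E(\eta_t^h)^2\le144\,d\Lambda .
\]
\end{lemma}

The next lemma counts the parameters that can each have a large residual under their own policy and small residuals under one another's policies.

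\begin{lemma}[Packing]\label{lem:pack}
Let $0<\epsilon\le3$, $\kappa=\epsilon/(42d^2)$ and $U\ge0$. Suppose that $\theta_1,\dots,\theta_n$ satisfy $A^h(\theta_i,\theta_i)>\epsilon$ for all $i$, and that $|D^h(\theta_i,\theta_j)|\le\kappa$ and $G^h(\theta_i,\theta_j)\le U$ for all $i\ne j$. Then
\[
n\le N(\kappa,U):=C^d\log(2/\kappa)\,(1+U/\kappa)\,\kappa^{-(d-2)/2}.
\]
\end{lemma}

\begin{lemma}[Decoupling]\label{lem:dec}
For $d\ge4$,
\[
\int A^h(\theta,\theta)\,d\mu\le\tfrac12(g^h+\eta_t^h)+Cd^2\Lambda\,(\Lambda\eta_t^h)^{4/(d+2)} .
\]
\end{lemma}

\textbf{The case $d\ge4$.}
Sum Lemma~\ref{lem:dec} over $h$. By Lemma~\ref{lem:info} and \eqref{eq:two}, $\sum_hg^h\le R_t+\sum_h\eta_t^h$. Hence
\[
R_t\le\tfrac12R_t+\sum_h\Big[\eta_t^h+Cd^2\Lambda(\Lambda\eta_t^h)^{4/(d+2)}\Big].
\]
Rearrange, take expectations and sum over $t$. Jensen's inequality and Lemma~\ref{lem:info} give
\[
\BR\le CH\sqrt{d\Lambda T}+Cd^2H\Lambda^{1+4/(d+2)}\,T\,(d\Lambda/T)^{2/(d+2)}\le Cd^2H\Lambda^2T^{d/(d+2)} .
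\]

\textbf{The case $d\in\{2,3\}$.}
Put $F(\theta)=\sum_hA^h(\theta,\theta)\le3H$ and $\sigma_t^2=\sum_h(\eta_t^h)^2$. By \eqref{eq:tel}, $\sum_hA^h(\theta',\theta)=v(\theta)-P_{\theta'}\sum_hr^h$. Therefore
\begin{equation}\label{eq:sym}
\sum_h\big(A^h(\theta',\theta)+A^h(\theta,\theta')\big)=F(\theta)+F(\theta').
\end{equation}
For $\epsilon\in[1/T,3]$ let $p=\mu\{H\epsilon<F\le2H\epsilon\}$. For some $h$, the part $S$ of this set on which $A^h(\theta,\theta)>\epsilon$ has mass at least $p/H$.

Link two points of $S$ if $|D^l|>\kappa=\epsilon/(42d^2)$ for some $l$ and either order of the arguments. Since all $G^l$ are nonnegative, \eqref{eq:sym} gives $G^h\le4H\epsilon+2H\kappa\le5H\epsilon$ on unlinked pairs. Lemma~\ref{lem:pack}, \eqref{eq:turan} and Chebyshev's inequality yield $(p/H)^2\le2N(\kappa,5H\epsilon)\sigma_t^2/\kappa^2$. Thus
\[
(p\epsilon)^{(d+2)/2}\le p^2\epsilon^{(d+2)/2}\le CH^3\Lambda\sigma_t^2 .
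\]
Summing over $\epsilon=2^j/T\le3$ gives $R_t\le H/T+CH\Lambda(H^3\Lambda\sigma_t^2)^{2/(d+2)}$. Finally $\sum_t\E\sigma_t^2\le CH\Lambda$, so Jensen's inequality gives $\BR\le CH^3\Lambda^2T^{d/(d+2)}$. \qed

\subsection{Lower bound: Theorem \ref{thm:lower}}\label{app:lower}

Use the MDPs of Section~\ref{sec:hard}, with independent standard Gaussian noise added to every reward.

\textbf{Linearity.} We verify the last column of the table by backward induction on $k$. Passing in block $k$ has value $q_{k+1}=q_k-\epsilon$. If $i\ne J_k$, the best action at $x_{k,i}$ is to stop with $j=J_k$, and its value is $q_k-\frac\epsilon2\ell_{iJ_k}$. If $i=J_k$, every stopping action has value $q_k-\frac14\ell_{ji}<q_k-\epsilon$, so passing is the unique best action. In both cases $Q^*(x_k,i)=q_k-\frac\epsilon2\ell_{iJ_k}$. This is uniquely maximized at $i=J_k$, with value $q_k$, which completes the induction.

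Each Q-value in block $k$ has the form $q-c\,\ell_{iJ_k}-c'\ell_{jJ_k}$, with known $q\in[\frac12,1]$ and $c,c'\in[0,\frac14]$. It is the inner product of the parameter $(1,u_{J_k})$ with the feature
\[
\Big(q-\tfrac{c+c'}2,\ \tfrac12(c\,u_i+c'u_j)\Big)\in\R^d ,
\]
whose norm is at most $q\le1$. Mean rewards lie in $[0,1]$ and optimal values are at most $1$. So Assumption~\ref{as:lin} holds with $B=\sqrt2$.

\textbf{Regret.} If the sampled indices are $I_1,\dots,I_K$, then in each block $k$ the agent plays $I_k$ and passes. Its regret in that episode is $\epsilon\sum_k\mathbb I\{I_k\ne J_k\}$.

Fix $k$, and let $n_j$ count the episodes with $I_k=j$. Let $\mathbb P_j$ be the joint law of the history and the other hidden indices, given $J_k=j$. Let $\mathbb P_0$ be this law when the same algorithm runs with all mean rewards at $x_k$ set to zero. The agent never stops, so $\KL(\mathbb P_0\|\mathbb P_j)=\epsilon^2\E_{\mathbb P_0}[n_j]/2$. By Pinsker's and Jensen's inequalities, and since $\epsilon^2T\le m/625$,
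\[
\frac1m\sum_j\E_{\mathbb P_j}[n_j]\le\frac Tm+\frac T2\sqrt{\frac{\epsilon^2T}m}\le\frac T2+\frac T{50}.
\]
Hence $\BR\ge0.48\,K\epsilon T$. The theorem follows from $K\epsilon\ge\min\{H\epsilon/3,1/4\}$. \qed

\subsection{Regret under coverage: Theorem \ref{thm:cover}}\label{app:cover}

We cluster the episodes so that each sample can be compared with the last sample of its cluster, which fits the data of all earlier episodes. The cost of this comparison will be a fraction of the regret itself. We first need coverage in an $\ell_1$ form, on arbitrary sets of episodes.

\begin{lemma}[Coverage on subsets]\label{lem:her}
Almost surely, for all $h$, all $S\subseteq[T]$ and all $u\in\R^d$,
\begin{equation}\label{eq:l1}
\sum_{s\in S}|\ip{\phi_s^{*h},u}|\le2\rho\sum_{s\in S}|\ip{\phi_s^h,u}|+2\rho\|u\|\sqrt{|S|}.
\end{equation}
\end{lemma}

\textbf{The good event.}
Write $\delta_s^h(\theta)=\delta^h(\tau_s,\theta)$, $\Gamma_s(\theta)=\sum_h\Delta^h(\tau_s,\theta)$ and $S_{<t}=S\cap[t-1]$. Call $S\subseteq[T]$ \emph{simple} if $S=\{s:(s,\wh\omega_s)\in\mathcal P\}$, where $\mathcal P$ is an intersection of at most $4d+4$ open or closed halfspaces of $\R^{1+dH}$. Halfspaces have VC dimension $dH+2$. By Sauer's lemma, the sets $\mathcal P$ cut out at most $\exp(Cd^3H^2\Lambda)$ subsets of the fixed finite set $[T]\times\mathcal N^H$.

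Let $\beta=Cd^{3/2}H\sqrt\Lambda$. Say that $\theta$ is \emph{consistent at $t$} if both of the following hold.
\begin{itemize}
\item[(a)] For all simple $S$, all $h\le l$ and all $y,y'\in\mathcal N$, with $\operatorname{sgn}0=1$,
\[
\Big|\sum_{s\in S_{<t}}\operatorname{sgn}\ip{\phi_s^h,y-y'}\;\delta_s^l(\theta)\Big|\le\beta\sqrt{|S_{<t}|}.
\]
\item[(b)] Inequality \eqref{eq:l1} holds for all $h$, $u$ and $S\subseteq[t-1]$, with $\phi(x_s^h,\pi_\theta(x_s^h))$ in place of $\phi_s^{*h}$.
\end{itemize}
Taking $y=y'$ in (a) covers the unsigned sums.

For fixed $\mathcal P,h,l,y,y'$, the coefficient of $\delta_s^l(\omega^*)$ in (a) is known when $a_s^l$ is chosen. So the sum of the first $k$ selected terms is $\sqrt k$-sub-Gaussian. Take a union bound over these choices and over $k\le T$, and use Lemma~\ref{lem:her}. It follows that $\omega^*$ is consistent at every $t\le T$, except with probability $1/(HT(T+1))$.

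Consistency at $t$ depends only on $(\theta,\mathcal H_t)$, and $(\omega_t,\mathcal H_t)$ has the law of $(\omega^*,\mathcal H_t)$. Thus, with probability at least $1-1/(HT)$, both $\omega^*$ and $\omega_t$ are consistent at $t$ for every $t\le T$. We argue pathwise on this event.

\textbf{Grouping by sampled value.}
For $S\subseteq[T]$ let $Y(S)=\sum_{s\in S}\Gamma_s(\omega^*)\ge0$ and
\begin{equation}\label{eq:X}
X(S)=\sum_{s\in S}\sum_h\big(\delta_s^h(\omega_s)-\delta_s^h(\omega^*)\big)=\sum_{s\in S}\big(v(\omega_s)-v(\omega^*)\big)+Y(S).
\end{equation}
The second equality is \eqref{eq:tel}. By \eqref{eq:two}, $\E X([T])=\E Y([T])=\BR$. Each difference $\delta_s^h(\omega_s)-\delta_s^h(\omega^*)$ is at most $4$, because the reward cancels.

Group the episodes by the value of $v(\wh\omega_s)-v(\omega^*)$. The first group corresponds to $(-\infty,\epsilon]$ with $\epsilon=1/T$. The others correspond to $(\epsilon/2,\epsilon]$ with $\epsilon=2/T,4/T,\dots$. At most $C\Lambda$ groups are nonempty, and each is simple. Fix a group $S$ and its $\epsilon$.

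\textbf{Step 1: later samples are accurate on earlier features.}
Let $t\in S$. Subtract \eqref{eq:tel} for $\omega^*$ from \eqref{eq:tel} for $\omega_t$, with $h=1$, and sum over $s\in S_{<t}$. By (a),
\[
\sum_{s\in S_{<t}}\Gamma_s(\omega_t)\le\epsilon|S|+1+Y(S)+2H\beta\sqrt T .
\]
Now take the same difference for a general $h$, and multiply by $\operatorname{sgn}\ip{\phi_s^h,\wh\omega_t^h-\wh\omega^{*h}}$ before summing. The residuals contribute at most $2H\beta\sqrt T$ by (a). The gaps contribute at most $\sum_{s\in S_{<t}}(\Gamma_s(\omega_t)+\Gamma_s(\omega^*))$, and rounding contributes at most $2$. Hence, for every $h$,
\begin{equation}\label{eq:W}
\sum_{s\in S_{<t}}|\ip{\phi_s^h,\wh\omega_t^h-\wh\omega^{*h}}|\le W:=\epsilon|S|+2Y(S)+7H\beta\sqrt T .
\end{equation}

\textbf{Step 2: clustering.}
Fix $h$ and let $y_s=(\wh\omega_s^h-\wh\omega^{*h},\,\wh\omega_s^{h+1}-\wh\omega^{*(h+1)})\in\R^{2d}$, so that $\|y_s\|\le3$. For $b=(b',b'')\in\R^{2d}$ put $|b|_s=|\ip{\phi_s^h,b'}|+|\ip{\phi_s^{h+1},b''}|$.

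Scan $S$ backward in time while maintaining a basis of $\R^{2d}$, initially $e_1/T,\dots,e_{2d}/T$. If $y_s$ has a coefficient of absolute value greater than $2$ in the current basis, replace the corresponding basis vector by $y_s$ and call $s$ \emph{exceptional}. Each replacement at least doubles the absolute determinant, which starts at $T^{-2d}$ and never exceeds $3^{2d}$. So there are at most $2d\log_2(3T)$ replacements. In particular, at most $3d\Lambda$ vectors ever belong to the basis, and the other episodes form at most $3d\Lambda$ runs with a constant basis.

Let $\mathcal B_s$ be the basis at a non-exceptional episode $s$. A vector $y_t$ belongs to $\mathcal B_s$ only for $s\in S_{<t}$, so by \eqref{eq:W} it contributes at most $2W$ to the sum below. An initial vector contributes at most $1$. Therefore
\begin{equation}\label{eq:basis}
\sum_{s\text{ non-exceptional}}\ \sum_{b\in\mathcal B_s}|b|_s\le6d\Lambda W .
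\end{equation}
Let $n=\lceil200\rho dH\Lambda\rceil$. Split each run into clusters by dividing the range $[-2,2]$ of each coefficient into $n$ equal intervals. There are at most $3d\Lambda n^{2d}$ clusters. Each is simple, since it is defined by two constraints on time, at most two for the group, and $4d$ on the coefficients.

\textbf{Step 3: one cluster.}
Let $\mathcal C$ be a cluster with last episode $t$, and let $\psi_s=\phi(x_s^{h+1},\pi_{\omega_t}(x_s^{h+1}))$. We have $V_w(x_s^{h+1})\ge\ip{\psi_s,w}$ for all $w$, with equality at $w=\omega_t^{h+1}$. Thus, for $s\in\mathcal C_{<t}$,
\[
\delta_s^h(\omega_s)\le\delta_s^h(\omega_t)+\ip{(\phi_s^h,-\psi_s),\,y_s-y_t}+4/T .
\]
In the basis of the cluster, the coefficients of $y_s-y_t$ have absolute value at most $4/n$. Apply (b) for $\omega_t$ to the second half of each basis vector, which has norm at most $2$. Apply (a) to $\omega_t$ and $\omega^*$, and bound the term $s=t$ by $4$. This gives
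\[
\sum_{s\in\mathcal C}\big(\delta_s^h(\omega_s)-\delta_s^h(\omega^*)\big)
\le\frac{8\rho}n\sum_{s\in\mathcal C}\sum_{b\in\mathcal B_s}|b|_s+\Big(2\beta+\frac{32d\rho}n\Big)\sqrt{|\mathcal C|}+8 .
\]

\textbf{Step 4: summation.}
Sum over clusters using \eqref{eq:basis} and Cauchy--Schwarz. Add $4$ for each exceptional episode, and sum over $h$. With $\Xi=H\beta n^d\sqrt{d\Lambda T}$,
\[
X(S)\le\frac{48\rho dH\Lambda}n\,W+C\Xi\le\tfrac14\epsilon|S|+\tfrac12Y(S)+C\Xi .
\]
In the first group $\epsilon|S|\le1$, so $X(S)\le\frac12Y([T])+C\Xi$. In any other group, \eqref{eq:X} gives $X(S)\ge\frac12\epsilon|S|-1+Y(S)$. There $X(S)\le\frac12X(S)+C\Xi$, and so $X(S)\le C\Xi$.

Hence $X([T])\le\frac12Y([T])+C\Lambda\Xi$ on the good event, while $X([T])\le4HT$ always. Taking expectations,
\[
\BR\le\tfrac12\BR+C\Lambda\Xi+4 .
\]
Since $\Lambda\Xi\le Cd^2H^2\Lambda^2n^d\sqrt T\le Cn^{d+2}\sqrt T$, the theorem follows. \qed

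\subsection{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:info}]
Let $z(\theta)=(\wh\theta^h,\wh\theta^{h+1})$ and $Z=z(\omega^*)$. Let $P_{\theta',z}$ be the law of $\tau_t$ given $\mathcal H_t$, $\omega_t=\theta'$ and $Z=z$. Given $\mathcal H_t$, the sample $\omega_t$ is independent of $Z$. So the mutual information between $Z$ and $(\omega_t,\tau_t)$ under the conditional law is
\[
I_t=\iint\KL\big(P_{\theta',z(\theta)}\,\|\,P_{\theta'}\big)\,d\mu(\theta')\,d\mu(\theta).
\]
By the chain rule, $\sum_t\E I_t$ is at most the entropy of $Z$, which is at most $2d\log(3T)$. Set $\eta_t^h=4/T+6\sqrt{I_t}$. Then $\sum_t\E(\eta_t^h)^2\le32/T+144d\log(3T)\le144d\Lambda$.

For laws $P,Q$ with densities $p,q$, Cauchy--Schwarz gives
\[
(Pf-Qf)^2\le\int f^2(\sqrt p+\sqrt q)^2\int(\sqrt p-\sqrt q)^2\le2(Pf^2+Qf^2)\,\KL(P\|Q).
\]
Let $f$ be $\delta^h$ or $\Delta^{h+1}$. It depends on $\theta$ only through $(\theta^h,\theta^{h+1})$, and rounding changes it by at most $2/T$. Also $|f|\le2+|r^h|$, so its second moment is at most $9$ under both $P_{\theta'}$ and $P_{\theta',z}$. With $\bar f(\theta',z)=\E_t[f(\tau_t,\omega^*)\mid\omega_t=\theta',Z=z]$, we obtain
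\[
\big|P_{\theta'}f(\cdot,\theta)-\bar f(\theta',z(\theta))\big|\le4/T+6\sqrt{\KL(P_{\theta',z(\theta)}\|P_{\theta'})}.
\]
The right side has $L^2(\mu\otimes\mu)$ norm at most $\eta_t^h$. For $f=\delta^h$ we have $\bar f=0$. For $f=\Delta^{h+1}$, the mean of $\bar f$ is $\E_t\Delta^{h+1}(\tau_t,\omega^*)$. These give the first two claims.
\end{proof}

Lemma~\ref{lem:pack} rests on the following count, which is where the exponent comes from.

\begin{lemma}[Counting]\label{lem:count}
Let $0<\kappa\le1$ and $U\ge0$. Suppose that $n$ pairs $(p_i,w_i)$ in $\R^d\times\R^d$ satisfy $\|p_i\|\le2$, $\|w_i\|\le1$, $0\le\ip{p_i,w_i}\le U$, and $\ip{p_i-p_j,w_i}\ge\kappa$ for $i\ne j$. Then $n\le C^d\log(2/\kappa)(1+U/\kappa)\kappa^{-(d-2)/2}$.
\end{lemma}

\begin{proof}
Assume $n\ge2$, so that $\|w_i\|\ge\kappa/4$. Take a $1$-net of the unit sphere with at most $3^d$ points. Assign to each $i$ a net point $u$ with $s_i:=\ip{u,w_i}\ge\|w_i\|/2$. Then $s_i\in[\kappa/8,1]$, and $y_i=w_i/s_i$ satisfies $\ip{u,y_i}=1$ and $\|y_i\|\le2$.

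Classify the indices first by $u$, and then by the dyadic interval $(s/2,s]$, $s\le1$, that contains $s_i$. Classify them further by which interval of length $\kappa/(2s)$ contains $\ip{p_i,y_i}\in[0,2U/s]$. There are at most $3^d\log_2(16/\kappa)(1+4U/\kappa)$ classes. For $i\ne j$ in one class,
\[
\ip{p_j,y_j-y_i}=\ip{p_j,y_j}-\ip{p_i,y_i}+\ip{p_i-p_j,y_i}\ge-\frac\kappa{2s}+\frac\kappa s\ge\frac\kappa2 .
\]
Consider a class with at least two members. Let $\xi_j$ be the normalized projection of $p_j$ onto $u^\perp$, so that $\ip{\xi_j,y_j-y_i}\ge\kappa/4$. Identify the hyperplane $\ip{u,\cdot}=1$ with $\R^{d-1}$, with the origin at one of the $y_i$, and let $\mathbb B$ be its unit ball. The body $\mathcal Y=\operatorname{conv}\{y_i\}+\mathbb B$ satisfies $\mathbb B\subseteq\mathcal Y\subseteq5\mathbb B$.

The point $z_j=y_j+\xi_j$ maximizes $\ip{\xi_j,\cdot}$ over $\mathcal Y$, so it lies on the boundary. Moreover
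\[
\|z_i-z_j\|^2\ge4\ip{\xi_i-\xi_j,y_i-y_j}\ge2\kappa .
\]
The open balls of radius $r=\sqrt\kappa/2$ around the $z_j$ are therefore disjoint. Since $\mathbb B\subseteq\mathcal Y$, they lie in $(1+r)\mathcal Y\setminus(1-r)\mathcal Y$. We have $(1+r)^{d-1}-(1-r)^{d-1}\le2^{d-1}r$. Comparing volumes, the class has at most $10^{d-1}r^{-(d-2)}$ members.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pack}]
Assume $n\ge2$. Write $a_i=a(\theta_i)$, $b_i=b(\theta_i)$ and $w_i=\theta_i^{h+1}$. Let $G_i$ be the convex function of (P2) for $\theta'=\theta_i$. The functions $G_i$ differ, and we will combine their subgradients into one system to which Lemma~\ref{lem:count} applies.

For $i\ne j$, choose a subgradient $p_{ij}$ of $G_i$ at $w_j$. By (P2), $\|p_{ij}\|\le2$ and $\ip{p_{ij},w}\le G_i(w)$ for all $w$, and $\ip{p_{ij},w_j}=G_i(w_j)\in[0,U]$. Put $u_{ij}=(a_i,p_{ij})\in\R^{3d+1}$, and define linear functionals $L_k(a,p)=\ip{a,b_k}-\ip{p,w_k}$. Then $L_k(u_{ij})\ge D^h(\theta_i,\theta_k)$, with equality for $k=j$. Hence
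\begin{equation}\label{eq:L}
L_j(u_{ij})\le\kappa,\qquad L_i(u_{ij})>\epsilon,\qquad L_k(u_{ij})\ge-\kappa\ \text{ for all }k .
\end{equation}

\emph{One vector for each $j$.} Choose $S_j\subseteq[n]\setminus\{j\}$ with $|S_j|\le3d+1$ such that $\{u_{kj}:k\in S_j\}$ is a spanner of $\{u_{ij}:i\ne j\}$. Let $\bar u_j$ be the average of this spanner. For $i\ne j$, \eqref{eq:L} gives
\[
\epsilon<L_i(u_{ij})\le\sum_{k\in S_j}|L_i(u_{kj})|\le\sum_{k\in S_j}\big(L_i(u_{kj})+2\kappa\big).
\]
Therefore $L_i(\bar u_j)\ge\epsilon/(3d+1)-2\kappa$.

\emph{A common first block.} The graph that joins each $j$ to the members of $S_j$ has average degree at most $6d+2$. By Tur\'an's theorem it has an independent set $\mathcal J$ with $|\mathcal J|\ge n/(6d+3)$. Let $\mathcal K=\operatorname{conv}\{a_k:k\notin\mathcal J\}\subseteq\R^{2d+1}$. For $j\in\mathcal J$ we have $S_j\cap\mathcal J=\emptyset$, so the first block of $\bar u_j$ lies in $\mathcal K$.

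Put $\lambda=1/(2d+2)$ and consider the sets $\lambda a+(1-\lambda)\mathcal K$ for $a\in\mathcal K$. Any $2d+2$ of them contain the average of the corresponding points $a$. By Helly's theorem, they all share a point $\bar a$. So for each $j\in\mathcal J$ there is a convex combination $u_j'$ of $\{u_{kj}:k\notin\mathcal J\}$ such that
\[
u_j:=\lambda\bar u_j+(1-\lambda)u_j'=(\bar a,p_j)\quad\text{for some }p_j\in\R^d .
\]

\emph{Separation.} The vector $u_j$ is a convex combination of the $u_{kj}$ with $k\ne j$. Hence $\|p_j\|\le2$, $\ip{p_j,w_j}\in[0,U]$ and $L_j(u_j)\le\kappa$. Since $4(3d+1)(2d+2)\le42d^2$ for $d\ge2$, distinct $i,j\in\mathcal J$ satisfy
\[
L_i(u_j)\ge\frac\epsilon{(3d+1)(2d+2)}-2\kappa\ge2\kappa .
\]
The first blocks agree, so $\ip{p_i-p_j,w_i}=L_i(u_j)-L_i(u_i)\ge\kappa$. Lemma~\ref{lem:count} now bounds $|\mathcal J|$, and the factor $6d+3$ is absorbed into $C^d$.
\end{proof}

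\begin{proof}[Proof of Lemma \ref{lem:dec}]
Drop the indices $h$ and $t$. Put $\alpha=(d-2)/2\ge1$ and $\bar g=g+\eta$, so that $\iint|A|\,d\mu\,d\mu\le\bar g$. Fix $\epsilon\in[1/T,3]$, let $S=\{\theta:A(\theta,\theta)>\epsilon\}$, and suppose that $p=\mu(S)>0$. Let $\nu=\mu(\cdot\mid S)$.

\emph{A large subset on which $A$ is uniformly bounded.} Let $\mathcal W$ be the smallest subspace that contains $b(\theta)$ for $\nu$-almost all $\theta$. The seminorm $\|a\|_\nu=\int|\ip{a,b(\theta)}|\,d\nu$ depends only on the projection of $a$ onto $\mathcal W$, and it is a norm on $\mathcal W$. Take a spanner $\{c_k\}$ of its unit ball in $\mathcal W$, and set $\zeta(\theta)=\sum_k|\ip{c_k,b(\theta)}|$. By (P1), whenever $b(\theta)\in\mathcal W$,
\[
|A(\theta',\theta)|\le\|a(\theta')\|_\nu\,\zeta(\theta).
\]
The $\nu$-means of the two factors are at most $\bar g/p^2$ and $2d+1$. By Markov's inequality, there is $S'\subseteq S$ with $\mu(S')\ge p/2$ such that $|A|\le16(2d+1)\bar g/p^2$ on $S'\times S'$.

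\emph{A tail inequality.} Link two points of $S'$ if $|D|>\kappa=\epsilon/(42d^2)$ for either order of the arguments. Unlinked pairs have $G=A-D\le U:=\kappa+16(2d+1)\bar g/p^2$. Lemma~\ref{lem:pack}, \eqref{eq:turan} and Chebyshev's inequality give $(p/2)^2/N(\kappa,U)\le2\eta^2/\kappa^2$. Absorbing polynomial factors in $d$, there is a universal $C_1\ge1$ with
\begin{equation}\label{eq:tail}
p^2\epsilon^2\le C_1^d\Lambda\eta^2\Big(\frac{d^2}\epsilon\Big)^{\alpha}\Big(1+\frac{\bar g}{p^2\epsilon}\Big).
\end{equation}

\emph{Integration.} Let
\[
\epsilon_0=\max\Big\{\frac{\bar g}{2\Lambda},\ 3C_1^2d^2(\Lambda\eta)^{4/(d+2)}\Big\}\ge\frac1T .
\]
We claim that $p\le\epsilon_0/\epsilon$ for $\epsilon\in[\epsilon_0,3]$. If not, then $1+\bar g/(p^2\epsilon)\le3\Lambda\epsilon/\epsilon_0$. Since $\alpha\ge1$, inequality \eqref{eq:tail} then gives
\[
\epsilon_0^2<3C_1^d(\Lambda\eta)^2\Big(\frac{d^2}\epsilon\Big)^\alpha\frac\epsilon{\epsilon_0}\le3C_1^d(\Lambda\eta)^2\Big(\frac{d^2}{\epsilon_0}\Big)^\alpha .
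\]
As $\alpha+2=(d+2)/2$, this contradicts the choice of $\epsilon_0$, and the claim follows. Since $A\le3$, integrating the tail yields
\[
\int A(\theta,\theta)\,d\mu\le\epsilon_0+\epsilon_0\log(3T)=\Lambda\epsilon_0\le\frac{\bar g}2+Cd^2\Lambda(\Lambda\eta)^{4/(d+2)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:her}]
Say that coverage holds on $S\subseteq[T]$ if the inequality in Assumption~\ref{as:cov}(iii) holds for all $h$ when both of its sums range over $S$. We first show that, almost surely, coverage holds on every $S$.

Define an auxiliary law $\mathbb Q$ as follows. Draw $M,M_1,\dots,M_T$ independently from the prior, and generate $\tau_s$ by running the greedy policy of $M_s$ in the reference MDP. Under $\mathbb Q$, the pairs $(M_s,\tau_s)$ are i.i.d.\ and independent of $M$. Let $\mathcal L_M(S)$ be the product over $s\in S$ of the likelihoods of $\tau_s$ in $M$, and let $\bar{\mathcal L}(S)$ be its average over the prior. Put
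\[
f(S)=\mathcal L_M(S)\prod_{t\in S}\frac{\mathcal L_{M_t}(S_{<t})}{\bar{\mathcal L}(S_{<t})},\qquad\text{with }0/0=0 .
\]
By Bayes' rule, $f([k])$ is the density of the true law of $(M,(M_s,\tau_s)_{s\le k})$ with respect to $\mathbb Q$.

Assumption~\ref{as:cov}(iii) says that the event ``$f([k])>0$ and coverage fails on $[k]$'' is $\mathbb Q$-null. By exchangeability under $\mathbb Q$, the same is true for every set $S$ of size $k$.

Under $\mathbb Q$, the quantity $\bar{\mathcal L}(S)$ has mean one, so it is almost surely finite. It is also the conditional mean of $\mathcal L_M(S)$ given the trajectories, so it is almost surely positive whenever $\mathcal L_M(S)$ is. If $f([T])>0$, then every likelihood factor in the numerator of $f(S)$ is positive, and hence $f(S)>0$ outside a $\mathbb Q$-null set. The true law is absolutely continuous with respect to $\mathbb Q$ and is carried by $\{f([T])>0\}$. So coverage holds on every $S$ almost surely.

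Now fix $h$, $S$ and $u$, and let $S'=\{s\in S:|\ip{\phi_s^{*h},u}|>2\rho|\ip{\phi_s^h,u}|\}$. Coverage on $S'$ and Cauchy--Schwarz give
\[
\sum_{s\in S'}\ip{\phi_s^{*h},u}^2\le\rho^2\Big(\|u\|^2+\sum_{s\in S'}\ip{\phi_s^h,u}^2\Big)\le\rho^2\|u\|^2+\frac14\sum_{s\in S'}\ip{\phi_s^{*h},u}^2 .
\]
Thus $\sum_{s\in S'}|\ip{\phi_s^{*h},u}|\le2\rho\|u\|\sqrt{|S|}$. Each term with $s\in S\setminus S'$ is at most $2\rho|\ip{\phi_s^h,u}|$, which proves \eqref{eq:l1}.
\end{proof}

\end{document}
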